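\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\rank}{rank}

\title{Diffusive prices make locally optimal hydropower schedules nearly global when head variation is small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a hydroelectric turbine depends on the head, so that revenue maximization for a system of reservoirs is nonconvex. Local methods nevertheless tend to work well. This paper gives an explanation. We consider river networks without controlled spill, with flow-independent efficiencies, and with flow and storage bounds that can be met with uniform slack. The price series is a sample path of a nondegenerate It\^o process with bounded coefficients and a bounded exponential moment. Let $\delta$ be the relative head variation and $\Delta t$ the time step. For small $\delta$, the expected loss per unit time of the \emph{worst} stationary point against the global optimum is at most
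\[
C\delta\big(\exp(-c\,\delta^{-1/7})+\Delta t\,\ln^{12}(1/\Delta t)\big).
\]
The constants depend on the number of reservoirs and on the bounds on the data, but not on the horizon. All stationary points nearly coincide, and $O(\ln(1/\Delta t))$ linear programs attain the same accuracy. Examples show that a local optimum can lose order $\delta$ under arbitrary prices, that the fixed-head model can lose order $\delta^2$ under Brownian prices, and that the exponent $1/7$ cannot be raised above $2$.
\end{abstract}

\section{Introduction}

Release schedules for reservoir systems have been computed by mathematical programming for decades \cite{Yeh,Labadie}. An operator who relies on such a computation wants (I) a schedule that is as good as possible, (II) the same schedule from every solver and seed, and (III) a short running time. All three are put in doubt by the generation equation
\begin{equation}\label{eq:power}
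P=g\rho\eta\,Q\,\Delta H ,
\end{equation}
in which the turbine flow $Q$ multiplies a head difference $\Delta H$ that depends on earlier releases. Here $g\rho$ is the specific weight of water and $\eta$ is the efficiency.

Concerning (I), the bilinear model has been approached through extreme points \cite{Feltenmark}, piecewise convex envelopes \cite{Cerisola}, and semidefinite relaxation, which is in general inexact \cite{Paredes}. A recent review notes that nonlinear solvers cannot guarantee global optimality for large cascades \cite{Ploussard}. Yet where a comparison with branch and bound was possible, a local solver tended to return the global optimum \cite{Flamm}.

Concerning (II) and (III), Baayen, Rauw and Piovesan \cite{BRP} proposed to deform the fixed-head linear program into the nonlinear problem and to follow the solution. They argued that this path never bifurcates, and made no claim about the distance of its endpoint from the global optimum. The path-stability claim does not hold in general (Remark~\ref{rem:bifurcation}). Later results on global optimality \cite{BPV,BaayenPostek} exclude hard bounds on the states, and hence on reservoir storage.

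This work shows that price fluctuations deliver (I)--(III) up to a very small error, provided that the relative head variation $\delta$ is small. The price series is known to the optimizer, and randomness only serves to describe a typical instance. The following table gives the loss per unit time against the global optimum in the limit $\Delta t\to0$. It is an expected loss in the last two rows.

\begin{center}
\begin{tabular}{l|l|l}
Prices & Schedule & Loss\\ \hline
arbitrary & worst local optimum & can be of order $\delta$\\
diffusive & fixed-head optimum & can be at least $c\delta^2$\\
diffusive & worst stationary point & at most $C\delta\exp(-c\delta^{-1/7})$,\\
 & & and can be at least $\delta\exp(-C\delta^{-2})$
\end{tabular}
\end{center}

The cost of settling for a local optimum is thus smaller than every power of $\delta$, whereas the cost of ignoring the head is not. The upper bound (Theorem~\ref{thm:main}) allows any horizon, confluences, backwater coupling, and time-varying hard bounds that can be met with uniform slack. It excludes controlled spill, flow-dependent efficiency, and bounds on power. Its constants depend on the number of reservoirs and are too large to certify an individual instance.

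The mechanism is as follows. In a linearized problem, each turbine runs at its upper bound when the price exceeds a reservation price, and at its lower bound when the price is below it. A schedule can be altered cheaply only at times when the two prices nearly agree. It is classical that scarcity of such times yields quadratic growth, stability, and fast convergence of linearization methods \cite{Dunn,Felgenhauer,CWW}. In that literature the scarcity is a hypothesis. That random data make near-ties rare is the idea behind smoothed analysis \cite{ST}.

Two difficulties arise here. First, the reservation price depends on the whole price path, and it jumps when a reservoir fills or empties. We therefore need an occupation estimate that holds simultaneously along \emph{all} curves of bounded variation. Uniform estimates along more regular curves are known \cite{BassBurdzy,Davie,CG}, and we borrow the idea of chaining over curves from that line of work. The closest result that we know for monotone curves is the bound $N^{1/2+o(1)}$ of Angel, Balka and Peres \cite{ABP} on increasing subsequences of random walks. Lemma~\ref{lem:occupation} loses only logarithmic factors. Second, a small change in the releases may affect the heads for a very long time. We show that certain price swings force every reservoir to both of its bounds, which limits this memory.

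\section{Stationary points and continuation}

We maximize a twice continuously differentiable function $J$ over a polytope $\mathcal X$, and write $J^*$ for the global maximum. For $x\in\mathcal X$, consider the linear program
\begin{equation}\tag{$\mathcal L_x$}\label{eq:lp}
G(x):=\max_{y\in\mathcal X}\ \nabla J(x)\cdot(y-x).
\end{equation}

\begin{definition}
A point $x\in\mathcal X$ is \emph{stationary} if $G(x)=0$.
\end{definition}

The stationary points are the Karush--Kuhn--Tucker points, and they include all local maxima.

Let $s_1,\dots,s_m$ be the slacks of the inequalities that define $\mathcal X$. An interior point method computes a stationary point $x$ of $J+\mu\sum_l\ln s_l$ for a small $\mu>0$. Such a point satisfies
\begin{equation}\label{eq:barrier}
\nabla J(x)\cdot(z-x)=\mu\sum_{l=1}^m\Big(1-\frac{s_l(z)}{s_l(x)}\Big)\qquad\text{for all }z\in\mathcal X,
\end{equation}
so that $G(x)\le m\mu$.

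The continuation method of \cite{BRP} solves such barrier problems along a family of models indexed by $\theta\in[0,1]$, of which the first is convex. The family is called \emph{path stable} if the stationarity equations of the barrier problems are never singular. We shall bound $J^*-J(x)$ in terms of $G(x)$, which covers every solver and every branch.

\section{Hydroelectric generation}

There are $n$ reservoirs. The turbine of reservoir $i$ discharges either into a reservoir $d(i)$ or out of the system, and the network has no cycles. The horizon $T$ is a positive integer. The time step is $\Delta t=1/N$ for an integer $N\ge2$, and $t_j=j\Delta t$.

A schedule $x$ consists of releases $Q^j\in\mathbb R^n$ and storages $V^j\in\mathbb R^n$. We write $Q^j(x)$ and $V^j(x)$ when several schedules are involved. With inflows $a^j$, the mass balance reads
\begin{equation}\label{eq:balance}
V^j-V^{j-1}=\Delta t\,(a^j-MQ^j),\qquad (MQ)_i:=Q_i-\sum_{l:\,d(l)=i}Q_l ,
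\end{equation}
for $1\le j\le NT$. The matrix $M$ is invertible, and $(M^{-\top}e)_i$ is the sum of $e_l$ over $i$ and all reservoirs $l$ downstream of $i$.

The storages $V^0$ and $V^{NT}$ are prescribed. All other variables have lower and upper bounds, which may depend on $i$ and $j$. These conditions define the polytope $\mathcal X$ of feasible schedules.

We write \eqref{eq:power} as $P_i=Q_iE_i(V)$, where the productivity $E_i=g\rho\eta_i\Delta H_i$ may depend on all storages. It is split into a nominal and a variable part:
\[
E(V)=e+\delta f(V).
\]
No concavity or monotonicity is required of $f$. For a price path $p$, the revenue is
\[
J(x)=\Delta t\sum_{j=1}^{NT}p(t_j)\,Q^j\cdot E(V^j).
\]
The fixed-head model is the case $\delta=0$. When the efficiency does not depend on the flow, the intermediate models of \cite{BRP} have the same form, with $f$ depending on $\theta$.

\section{Analysis of near-global optimality}

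We fix a number $\beta\ge1$ and make four assumptions.

\begin{itemize}
\item[BND] All bounds and prescribed storages lie in $[0,\beta]$, and $|a_i^j|\le\beta$.
\item[SLK] Some feasible schedule $z^\circ$ satisfies every bound with slack at least $1/\beta$.
\item[HED] We have $1/\beta\le e_i\le\beta$. Each $f_i$ is of class $C^2$ on $[0,\beta]^n$, and it is bounded by $\beta$ together with its first and second partial derivatives.
\item[VOL] The price satisfies $dp=b\,dt+s\,dW$, where $W$ is a Brownian motion and $b,s$ are progressively measurable with $|b|\le\beta$ and $1/\beta\le s\le\beta$. Moreover, $\mathbb E\exp(|p(t)|/\beta)\le\beta$ for $0\le t\le T$.
\end{itemize}

For suitable $\beta$, VOL holds for Brownian motion on a fixed horizon, and for mean-reverting diffusions with capped drift on all horizons.

Throughout, $c$ and $C$ are positive constants that depend only on $n$ and $\beta$ and may change from line to line. The same holds for constants implied by $O(\cdot)$. We assume $0<\delta\le1/(2\beta^2)$, so that $E_i\ge1/(2\beta)$. Step functions are left-continuous with finitely many jumps. We write $\TV$ for total variation and $\Leb$ for Lebesgue measure.

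\begin{lemma}\label{lem:occupation}
Let $dp=b\,dt+s\,dW$ on $[0,1]$, with $b,s$ as in VOL. Let $R\ge1$ and $1\le K\le2^R$ be integers. Outside an event of probability at most $e^{-R}$, the inequality $\max|p|\le K$ implies
\begin{equation}\label{eq:occupation}
\Leb\{t:|p(t)-\pi(t)|\le r\}\le CKR^3\,r
\end{equation}
for all step functions $\pi$ with $\TV(\pi)\le K$ and all $r\ge2^{-R}$.
\end{lemma}

\begin{proof}
\emph{Rounding.} Let $\pi$ be a step function with values in $[-K,K]$. We claim that there is a step function $\gamma$ with values in $2^{-l}\mathbb Z\cap[-K,K]$ that jumps only where $\pi$ does, and satisfies $|\gamma-\pi|\le2^{-l}$ and $\TV(\gamma)\le\TV(\pi)$.

Indeed, traverse each jump of $\pi$ continuously and let $\gamma$ be the grid value visited most recently. Before the first visit, use the first grid value to be visited. If none is visited, use an adjacent grid value throughout. Each change of $\gamma$ by $2^{-l}$ requires $\pi$ to travel the same distance, which proves the claim.

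For $0\le l\le R$, let $\mathcal G_l$ be the set of step functions with values in $2^{-l}\mathbb Z\cap[-K,K]$, jump times in $4^{-R}\mathbb Z$, and total variation at most $K$. Its members have at most $K2^l$ jumps. Listing their times and values gives
\[
\ln|\mathcal G_l|\le CK2^lR .
\]
By rounding, we fix for every $\gamma\in\mathcal G_{l+1}$ a parent $\gamma'\in\mathcal G_l$.

\emph{Occupation at one scale.} Put $\kappa_l(u)=2^l(1-2^l|u|)_+$, which is a probability density, and define
\[
L_l(\gamma)=\int_0^1\kappa_l(p-\gamma)\,s^2\,dt,\qquad \Lambda_l=\max_{\gamma\in\mathcal G_l}L_l(\gamma).
\]
Then $\Lambda_0\le\beta^2$. If $\max|p|\le K$, then every $\gamma\in\mathcal G_l$ satisfies
\begin{equation}\label{eq:strip}
\int_0^1\mathbf 1\{|p-\gamma|\le2\cdot2^{-l}\}\,s^2\,dt\le5\cdot2^{-l}\Lambda_l .
\end{equation}
To see this, note that the five functions $\kappa_l(u-m2^{-l})$ with $|m|\le2$ sum to $2^l$ when $|u|\le2\cdot2^{-l}$. Truncating $\gamma+m2^{-l}$ to $[-K,K]$ gives a member of $\mathcal G_l$. The truncation does not decrease $L_l$, because a kernel centered at a grid point outside $[-K,K]$ vanishes on $[-K,K]$.

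\emph{Passing to the next scale.} Let $\gamma\in\mathcal G_{l+1}$ have parent $\gamma'$, and set
\[
\Phi_t(u)=\int_{-\infty}^u\big[\kappa_{l+1}(w-\gamma(t))-\kappa_l(w-\gamma'(t))\big]\,dw .
\]
This is a difference of two distribution functions. Hence $|\Phi_t|\le1$, and $\Phi_t(u)=0$ unless $|u-\gamma'(t)|\le2\cdot2^{-l}$. A primitive of $\Phi_t$ therefore oscillates by at most $4\cdot2^{-l}$.

We apply It\^o's formula to this primitive on each of the at most $3K2^l$ intervals on which $\gamma$ is constant. Summation gives
\begin{equation}\label{eq:ito}
L_{l+1}(\gamma)-L_l(\gamma')\le24K+2X_\gamma-2\int_0^1\Phi_t(p)\,b\,dt,
\qquad X_\gamma:=-\int_0^1\Phi_t(p)\,s\,dW .
\end{equation}
Let $A_\gamma=\int_0^1\Phi_t(p)^2s^2\,dt$. As $\gamma$ is deterministic, the exponential martingale inequality gives
\[
\mathbb P\big(X_\gamma>\tfrac h2A_\gamma+u/h\big)\le e^{-u}\qquad(h,u>0).
\]
Take $h=2^l/R$ and $u=\ln|\mathcal G_{l+1}|+2R$. The union of these events over all $\gamma$ and all $l<R$ has probability at most $Re^{-2R}\le e^{-R}$.

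Suppose that none of them occurs and that $\max|p|\le K$. By \eqref{eq:strip}, we have $A_\gamma\le5\cdot2^{-l}\Lambda_l$, and the drift integral in \eqref{eq:ito} is at most $5\beta^32^{-l}\Lambda_l$ in absolute value. Thus
\[
\Lambda_{l+1}\le\big(1+5/R+10\beta^32^{-l}\big)\Lambda_l+CKR^2 .
\]
The product of the factors over $l<R$ is at most $\exp(5+20\beta^3)$. Hence $\Lambda_l\le CKR^3$ for all $l\le R$.

\emph{Conclusion.} We may assume that $r\le1$ and that $\pi$ has values in $[-K,K]$. Choose $l\le R$ with $r\le2^{-l}<2r$. Round $\pi$ to the grid $2^{-l}\mathbb Z$. Then replace the result, on each time cell of length $4^{-R}$, by its value at the right endpoint. We obtain $\gamma\in\mathcal G_l$ with $|\gamma-\pi|\le2^{-l}$ outside a set of measure at most $K2^l4^{-R}\le K2^{-l}$. Now \eqref{eq:occupation} follows from \eqref{eq:strip} and $s\ge1/\beta$.
\end{proof}

The next lemma shows that any two schedules can be joined in bounded time. Put $\tau=\lceil2n\beta^2\rceil$.

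\begin{lemma}\label{lem:splice}
Assume BND and SLK. Let $z,z'\in\mathcal X$, and let $k$ be an integer with $0\le k\le T-\tau$. Then some feasible schedule agrees with $z$ up to time $k$ and with $z'$ after time $k+\tau$.
\end{lemma}

\begin{proof}
We need a flow in the network with a sink and with nodes $(i,j)$ for $k<t_j\le k+\tau$. Turbine arcs carry the volumes $\Delta t\,Q_i^j$, and storage arcs carry $V_i^j$ from $(i,j)$ to $(i,j+1)$. The supplies are given by the inflows, by the storage of $z$ at time $k$, and, with a negative sign, by the storage of $z'$ at time $k+\tau$.

By Hoffman's circulation theorem \cite{AMO}, a feasible flow exists if the following holds for every set $\mathcal S$ of nodes other than the sink: the net supply of $\mathcal S$ lies between the least and the greatest net outflow allowed by the bounds on the arcs crossing its boundary.

Suppose that $\mathcal S$ contains no node of some time step. Then it splits into an earlier and a later part, with no arc between them. The earlier part satisfies the condition because $z$ is feasible, and the later part because $z'$ is feasible. The two conditions add up to the one for $\mathcal S$.

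Otherwise a turbine arc leaves $\mathcal S$ at every time step. The net outflow under $z^\circ$ is then at distance at least $\tau/\beta$ from both extremes. The required net supply differs from that of $z^\circ$ by at most $2n\beta\le\tau/\beta$.
\end{proof}

Until Theorem~\ref{thm:main}, we fix a feasible schedule $x$ and a solution $y$ of \eqref{eq:lp}. By linear programming duality, there are water values $\lambda^j\in\mathbb R^n$ for which the reduced costs
\begin{align}
\sigma^j&=p(t_j)E(V^j(x))-M^\top\lambda^j,\label{eq:sigma}\\
\nu^j&=\lambda^{j+1}-\lambda^j+\Delta t\,\delta\,p(t_j)\nabla f(V^j(x))^\top Q^j(x)\qquad(j<NT)\label{eq:nu}
\end{align}
are complementary to $y$. That is, $Q_i^j(y)$ is at its upper bound if $\sigma_i^j>0$ and at its lower bound if $\sigma_i^j<0$, and likewise for $V_i^j(y)$ and $\nu_i^j$. We set $\nu^{NT}=0$.

Summation by parts in \eqref{eq:balance} gives, for every $z\in\mathcal X$,
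\begin{equation}\label{eq:D}
\begin{split}
D(z)&:=\nabla J(x)\cdot(y-z)\\
&=\sum_{i,j}\Big(\Delta t\,|\sigma_i^j|\,|Q_i^j(z)-Q_i^j(y)|+|\nu_i^j|\,|V_i^j(z)-V_i^j(y)|\Big).
\end{split}
\end{equation}
The \emph{reservation price} of turbine $i$ is the step function $\pi_i$ that equals $(M^\top\lambda^j)_i/E_i(V^j(x))$ on $(t_{j-1},t_j]$. It satisfies
\begin{equation}\label{eq:reservation}
|p(t_j)-\pi_i(t_j)|\le2\beta|\sigma_i^j| .
\end{equation}

For $k=1,\dots,T$, define the period $I_k=(k-1,k]$ and the window $U_k=[k-1-\tau,k+\tau]\cap[0,T]$. Put
\[
S_k=1+\max_{U_k}|p|,\qquad o_k=\max_{U_k}p-\min_{U_k}p .
\]

\begin{lemma}\label{lem:dual}
Assume BND, SLK and HED. For every period $k$,
\begin{equation}\label{eq:dual}
\sum_{t_j\in I_k}\big(\Delta t\,\|\sigma^j\|_1+\|\nu^j\|_1\big)\le C(o_k+\delta S_k).
\end{equation}
Moreover, there is a positive integer $C_1$, depending only on $n$ and $\beta$, such that each $\pi_i$ has total variation at most $C_1S_k$ on $I_k$.
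\end{lemma}

\begin{proof}
Using Lemma~\ref{lem:splice} twice, we find a feasible $z$ that equals $z^\circ$ on $I_k$ and $y$ outside $U_k$. If a transition does not fit into the horizon, we follow $z^\circ$ to that end of the horizon instead.

Where a reduced cost in $I_k$ is nonzero, $y$ is at a bound, and so differs from $z$ by at least $1/\beta$. By \eqref{eq:D}, the left side of \eqref{eq:dual} is at most $\beta D(z)$. On the other hand,
\[
D(z)=\Delta t\sum_{t_j\in U_k}p(t_j)\,e\cdot\big(Q^j(y)-Q^j(z)\big)+O(\delta S_k).
\]
The two schedules have the same initial and final storages, and $M$ is invertible, so the release differences sum to zero. Subtracting a constant from $p$ bounds the first term by $Co_k$. This proves \eqref{eq:dual}.

Since $o_k\le2S_k$, equations \eqref{eq:nu} and \eqref{eq:dual} bound the variation of $\lambda$ on $I_k$ by $CS_k$. Some step in $I_k$ has $\|\sigma^j\|_1\le CS_k$. Together with \eqref{eq:sigma}, this gives $\|\lambda^j\|_1\le CS_k$ throughout $I_k$. Finally, by \eqref{eq:balance}, both the size and the variation of $1/E_i(V^j(x))$ on $I_k$ are at most $C$.
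\end{proof}

Let $\psi$ be the continuous function on $[0,6\tau+5]$ that equals $0$ on $[0,2\tau+1]$, equals $1$ on $[2\tau+2,4\tau+3]$, equals $0$ on $[4\tau+4,6\tau+5]$, and is linear in between. For an integer $k$, we call $[k,k+6\tau+5]\subset[0,T]$ an \emph{$\alpha$-swing} if
\[
|p(k+t)-p(k)-\psi(t)|\le\alpha\qquad\text{for }0\le t\le6\tau+5 .
\]

\begin{lemma}\label{lem:swing}
Assume BND, SLK, HED and VOL. There is an $\alpha>0$, depending only on $n$ and $\beta$, with two properties.
\begin{enumerate}
\item[(a)] Suppose that $\delta S_l\le\alpha$ for all periods $l$ in an $\alpha$-swing. Then, under $y$, every reservoir attains both its upper and its lower bound during the swing.
\item[(b)] Conditionally on the past at time $k$, an interval $[k,k+6\tau+5]\subset[0,T]$ is an $\alpha$-swing with probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each of the three plateaus of the swing is a window $U_l$ with $o_l\le2\alpha$. By \eqref{eq:dual}, the plateaus contain steps $j_1<j_2<j_3$ at which $\sigma^j=O(\alpha)$. At these steps, \eqref{eq:sigma} gives $\lambda^j=p(t_j)M^{-\top}e+O(\alpha)$. Summing \eqref{eq:nu}, we obtain
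\[
\sum_{j_1\le j<j_2}\nu^j=M^{-\top}e+O(\alpha),\qquad
\sum_{j_2\le j<j_3}\nu^j=-M^{-\top}e+O(\alpha).
\]
All entries of $M^{-\top}e$ are at least $1/\beta$. For small $\alpha$, each component of $\nu$ therefore takes both signs during the swing. Complementarity gives the claim.

(b) By Girsanov's theorem, a change of measure turns $p(k+t)-p(k)-\psi(t)$ into a continuous martingale with quadratic variation at most $\beta^2(6\tau+5)$. The density has conditional second moment at most $C$. Being a time-changed Brownian motion, the martingale stays in $[-\alpha,\alpha]$ with probability at least $c$. The Cauchy--Schwarz inequality transfers a bound of this form to the original measure.
\end{proof}

We fix this $\alpha$ from now on. The distance of a feasible schedule $z$ from $y$ is measured by
\[
m_k=\Delta t\sum_{t_j\in I_k}\|Q^j(z)-Q^j(y)\|_1,\qquad
v_k=\max_{t_j\in I_k}\|V^j(z)-V^j(y)\|_\infty,
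\]
and by
\[
\Psi(z)=\sum_{k=1}^TS_k(m_k+v_k)^2 .
\]

\begin{proposition}\label{prop:growth}
Assume BND, SLK, HED and VOL. Let $R$ be a positive integer with $C_1R\le2^R$ and $\delta R\le\alpha$. There is a random variable $Z_R\ge0$, depending neither on the hydraulic data nor on $x$ and $y$, such that
\begin{gather}
\Psi(z)\le C\big(R^7D(z)+Z_R\big)\qquad\text{for all }z\in\mathcal X,\label{eq:growth}\\
\mathbb EZ_R\le CT\big(e^{-cR}+R^{11}(R+\ln N)\Delta t\big).\label{eq:EZ}
\end{gather}
\end{proposition}

\begin{proof}
Put $\omega=C_2\sqrt{(R+\ln N)\Delta t}$ with a large constant $C_2$, and put $r_0=\omega+2^{-R}$. Call period $l$ \emph{regular} if
\begin{itemize}
\item $S_l\le R$;
\item $|p(t)-p(t_j)|\le\omega$ whenever $t\in(t_{j-1},t_j]\subset I_l$;
\item the exceptional event of Lemma~\ref{lem:occupation}, applied on $I_l$ with $K=C_1R$, does not occur.
\end{itemize}
By VOL and the exponential maximal inequality for martingales, $\mathbb P(S_l>u)\le Ce^{-cu}$. The same inequality, with a union bound over the $N$ steps, shows that the second condition fails with probability at most $2e^{-R}$ if $C_2$ is large. A period is thus irregular with probability at most $Ce^{-cR}$.

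Call period $k$ \emph{good} if all periods $l$ with $|l-k|\le R$ are regular, and the closure of their union contains time $0$, time $T$, or an $\alpha$-swing. Call it \emph{bad} otherwise. Applying Lemma~\ref{lem:swing}(b) to $\lfloor R/(6\tau+5)\rfloor$ consecutive intervals, we find that a period is bad with probability at most $Ce^{-cR}$. Define
\[
Z_R=TR^{11}r_0^2+\sum_{k\text{ bad}}S_k .
\]
Since $\mathbb ES_k^2\le C$, the Cauchy--Schwarz inequality gives \eqref{eq:EZ}.

\emph{Releases.} Let $l$ be regular. By Lemma~\ref{lem:dual}, the estimate \eqref{eq:occupation} applies to each $\pi_i$ on $I_l$. If $|p(t_j)-\pi_i(t_j)|\le r$, then $|p-\pi_i|\le r+r_0$ on $(t_{j-1},t_j]$. Therefore
\[
\Delta t\cdot\#\{t_j\in I_l:|p(t_j)-\pi_i(t_j)|\le r\}\le CR^4(r+r_0)\qquad(r>0).
\]
Let $D_l$ be the part of the sum \eqref{eq:D} that belongs to $I_l$. Split $m_l$ into the terms just counted and the remaining ones, and apply \eqref{eq:reservation} to the latter. This gives
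\[
m_l\le CR^4(r+r_0)+2\beta D_l/r .
\]
Taking the infimum over $r>0$, we obtain
\begin{equation}\label{eq:m}
m_l^2\le C\big(R^4D_l+R^8r_0^2\big).
\end{equation}

\emph{Storages.} Let $k$ be good. Within $R$ periods of $k$, each difference $V_i(z)-V_i(y)$ takes a nonpositive value and a nonnegative value. Indeed, it vanishes at times $0$ and $T$, and during a swing Lemma~\ref{lem:swing}(a) applies. On $I_k$, the difference is therefore bounded by its variation over these periods. By \eqref{eq:balance},
\[
v_k\le\sum_{|l-k|\le R}m_l,\qquad\text{and so}\qquad
S_k(m_k+v_k)^2\le CR^2\sum_{|l-k|\le R}m_l^2 .
\]
For bad $k$ we use $m_k+v_k\le C$. Summation over $k$ yields
\[
\Psi(z)\le CR^3\sum_{l\text{ regular}}m_l^2+C\sum_{k\text{ bad}}S_k .
\]
Inserting \eqref{eq:m} proves \eqref{eq:growth}.
\end{proof}

\begin{theorem}\label{thm:main}
There are $\delta_0,c,C>0$, depending only on $n$ and $\beta$, with the following property. Assume VOL, let $0<\delta\le\delta_0$, and put
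\[
\varepsilon=\exp(-c\,\delta^{-1/7})+\Delta t\,\ln^{12}(1/\Delta t).
\]
Then there is a random variable $Z\ge0$ with $\mathbb EZ\le CT\varepsilon$ such that the statements below hold simultaneously for all hydraulic data satisfying BND, SLK and HED.
\begin{enumerate}
\item[(i)] Every feasible schedule $x$ satisfies
\[
J^*-J(x)\le2G(x)+\delta Z .
\]
In particular, every stationary point is within $\delta Z$ of the global maximum.
\item[(ii)] Any two stationary points $x$ and $z$ satisfy
\[
\frac{\Delta t}{T}\sum_{j}\|Q^j(x)-Q^j(z)\|_1\le\sqrt{Z/T}.
\]
\item[(iii)] For every feasible $x$, every solution $y$ of \eqref{eq:lp} satisfies
\[
J^*-J(y)\le\tfrac12\big(J^*-J(x)\big)+\delta Z .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first-order Taylor remainder of $Q\cdot f(V)$ for an increment $(q,v)$ is at most $C(\|q\|_1\|v\|_\infty+\|v\|_\infty^2)$. We sum this over each period and compare both $z$ and $x$ with $y$. For a constant $C_0\ge1$, this gives
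\begin{equation}\label{eq:taylor}
|J(z)-J(x)-\nabla J(x)\cdot(z-x)|\le C_0\delta\big(\Psi(z)+\Psi(x)\big).
\end{equation}

We apply Proposition~\ref{prop:growth} with
\[
R=\min\big\{\lfloor c_1\delta^{-1/7}\rfloor,\ \lceil C_3\ln N\rceil\big\}.
\]
Choose $c_1$ small, $C_3$ large, and then $\delta_0$ small. The hypotheses of the proposition then hold, and \eqref{eq:growth} becomes
\begin{equation}\label{eq:absorb}
C_0\delta\,\Psi(z)\le\tfrac18D(z)+\delta Z'\qquad\text{for all }z\in\mathcal X,
\end{equation}
where $Z'$ is a constant multiple of $Z_R$. By \eqref{eq:EZ}, $\mathbb EZ'\le CT\varepsilon$. We set $Z=4Z'$.

We have $D(x)=G(x)$, $\nabla J(x)\cdot(z-x)=G(x)-D(z)$, and $\Psi(y)=0$. Hence \eqref{eq:taylor} and \eqref{eq:absorb} imply
\begin{align}
J(z)-J(x)&\le\tfrac98G(x)-\tfrac78D(z)+2\delta Z',\label{eq:upper}\\
J(y)-J(x)&\ge\tfrac78G(x)-\delta Z'.\label{eq:lower}
\end{align}
Since $D\ge0$, taking a global maximizer $z$ in \eqref{eq:upper} proves (i).

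For (ii), assume $J(z)\ge J(x)$ and take $y=x$. Then \eqref{eq:upper} gives $D(z)\le3\delta Z'$, and \eqref{eq:absorb} gives $\sum_km_k^2\le\Psi(z)\le Z$. The Cauchy--Schwarz inequality completes the argument.

For (iii), subtracting \eqref{eq:lower} from \eqref{eq:upper} gives $J^*-J(y)\le\frac14G(x)+3\delta Z'$. By \eqref{eq:lower}, we also have $\frac14G(x)\le\frac27\big(J^*-J(x)+\delta Z'\big)$.
\end{proof}

\begin{remark}
The variable $Z$ does not depend on $f$. The theorem therefore holds at once for all $\theta$ along any deformation that satisfies HED. A continuation path may bifurcate, but by (i) and (ii) it matters very little which branch is taken.
\end{remark}

\begin{remark}
Lemma~\ref{lem:occupation} also shows that, with probability $1-O(1/N)$, a standard Gaussian random walk with $N$ steps has no increasing subsequence longer than $C\sqrt N\ln^4N$. Realize the rescaled walk as $W(j/N)$, and take $R=\lceil\log_2N\rceil$, $K=\lceil C\sqrt{\ln N}\,\rceil$ and $r=C\sqrt{\ln N/N}$. With probability $1-O(1/N)$, we have $2\max|W|\le K$, and $W$ oscillates by at most $r$ on each step. An increasing subsequence of length $L$ then yields a monotone $\pi$ for which the left side of \eqref{eq:occupation} is at least $L/N$. For Gaussian steps, this sharpens the bound $N^{1/2+o(1)}$ of \cite{ABP}.
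\end{remark}

\section{Solution algorithm}

Part (iii) of Theorem~\ref{thm:main} shows that neither intermediate values of $\theta$ nor step size control are needed:
\begin{enumerate}
\item Let $x$ be an optimal schedule of the fixed-head model.
\item Repeat $\lceil\log_2(1/\Delta t)\rceil$ times:
\begin{enumerate}
\item Solve \eqref{eq:lp}, which is a minimum cost flow problem.
\item Replace $x$ by the solution.
\end{enumerate}
\end{enumerate}
This is successive linear programming with the full gradient, including the derivative of the head with respect to storage.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the output $x$ satisfies $\mathbb E[J^*-J(x)]\le C\delta T\varepsilon$.
\end{corollary}

\begin{proof}
The fixed-head objective differs from $J$ by at most $C\delta\sum_kS_k$. The expected initial loss is thus at most $C\delta T$. After $r$ iterations, part (iii) bounds the expected loss by $2^{-r}C\delta T+2\delta\,\mathbb EZ$. For our choice of $r$, we have $2^{-r}\le\Delta t$.
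\end{proof}

\section{Examples}

Both examples use vertical reservoir walls and a constant efficiency, as does the example in \cite{BRP}. They satisfy BND, SLK and HED for a fixed $\beta$, and we take $\beta$ large enough for $p=1+W$ to satisfy VOL.

The first example is a cascade of two reservoirs with $T=4$. The upper reservoir has inflow $3$, and the lower one has no lateral inflow. The bounds are
\[
0\le Q_1\le4,\qquad2\le Q_2\le6,\qquad0\le V_i\le60 .
\]
Both storages start and end at $30$, so the storage bounds are never active. With $u_i=V_i-30$, the productivities are
\[
E_1=1+\delta(u_1-u_2),\qquad E_2=1+\delta u_2 .
\]

\begin{proposition}\label{prop:lower}
For all sufficiently small $\delta$ and $\Delta t$, there is a price series for which this cascade has a local maximum $x$ with $J^*-J(x)\ge\delta$. For $p=1+W$, such a local maximum exists with probability at least $\exp(-C\delta^{-2})$.
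\end{proposition}

\begin{proof}
We regard $Q$ as piecewise constant and $u$ as piecewise linear in time. Let $\bar p$ take the values $1,2,1,2$ on the four periods, and put $\chi(t)=3\int_t^4\bar p$. Define $q=\chi+\frac32$ on $I_1$, $q=\chi$ on $I_3$, and $q=0$ elsewhere. Consider any price series with
\begin{equation}\label{eq:tube}
\Delta t\sum_j|p(t_j)-\bar p(t_j)-\delta q(t_j)|\le\varrho\delta,
\end{equation}
where $\varrho$ is a small constant.

Put $w=\frac12(u_1^2+u_2^2)$. The mass balance gives $Q_1(u_1-u_2)+Q_2u_2=3u_1-w'$. Hence
\begin{equation}\label{eq:expand}
\begin{split}
J={}&\int\bar p\,(Q_1+Q_2)+\delta\Big[\int q\,(Q_1+Q_2)+3\int\bar p\,u_1\Big]\\
&+\delta\big[w(1)-w(2)+w(3)\big]+\delta\,O(\varrho+\delta+\Delta t).
\end{split}
\end{equation}
Define
\[
\xi=\int_{I_1}Q_1-2,\qquad\zeta=\int_{I_2}Q_2-4,\qquad
\Theta=\int_{I_2\cup I_4}(4-Q_1)+\int_{I_1\cup I_3}(Q_2-2).
\]
Then $|\xi|\le2$, $|\zeta|\le2$ and $\Theta\ge0$. Each turbine releases a total of $12$, so the first integral in \eqref{eq:expand} equals $40-\Theta$.

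Up to errors $O(\Theta)$, the releases per period are $(2+\xi,4,2-\xi,4)$ upstream and $(2,4+\zeta,2,4-\zeta)$ downstream. Every pair $(\xi,\zeta)\in[-2,2]^2$ is attained with $\Theta=0$. Up to $O(\Theta)$, it follows that
\[
u(1)=(1-\xi,\xi),\qquad u(2)=(-\xi,\xi-\zeta),\qquad u(3)=(1,-\zeta).
\]
The second bracket in \eqref{eq:expand} is thus $1-\xi+\xi\zeta+O(\Theta)$. Since $3\int\bar p\,u_1+\int\chi Q_1$ is constant, the first bracket equals a constant plus $\frac32\xi+O(\Theta)$.

For small $\varrho$, $\delta$ and $\Delta t$, there is therefore a number $J_0$ such that all feasible schedules satisfy
\[
J\le J_0+\delta\big(\xi\zeta+\tfrac12\xi+\tfrac12\big),
\]
and all those with $\Theta=0$ satisfy
\[
J\ge J_0+\delta\big(\xi\zeta+\tfrac12\xi-\tfrac12\big).
\]
The maximum of $J-J_0$ on $\{\xi\le0\}$ consequently lies in $[\frac52\delta,\frac72\delta]$, whereas $J-J_0\le\frac12\delta$ on $\{\xi=0\}$. A maximizer on $\{\xi\le0\}$ is thus a local maximum on $\mathcal X$. The choice $\xi=\zeta=2$ gives $J^*-J_0\ge\frac92\delta$. This proves the first claim.

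For the second, let $\varphi$ be the continuous function with $\varphi(0)=1$ that is linear on the intervals $[k,k+\varrho\delta/20]$, $k=0,\dots,3$, and equals $\bar p+\delta q$ elsewhere. Then $\int(\varphi')^2\le C/\delta$, and $\max|p-\varphi|\le\varrho\delta/20$ implies \eqref{eq:tube}. By the Cameron--Martin inequality for symmetric sets and the Brownian small ball estimate, this event has probability at least
\[
\exp\Big(-\tfrac12\int(\varphi')^2\Big)\,\mathbb P\big(\max|W|\le\varrho\delta/20\big)\ge\exp(-C\delta^{-2}).\qedhere
\]
\end{proof}

Letting $\Delta t\to0$, we see that the exponent $1/7$ in Theorem~\ref{thm:main} cannot be replaced by any number greater than $2$.

\begin{remark}\label{rem:bifurcation}
In this example, the deformation of \cite{BRP} replaces $\delta$ by $\theta\delta$. Fix a small $\mu>0$. The barrier problem has one stationary point at $\theta=0$. At $\theta=1$ it has a local maximum on each side of $\xi=0$. By \eqref{eq:barrier} with $z=z^\circ$, its stationary points stay away from the bounds uniformly in $\theta$. If none of them were singular, their number would be independent of $\theta$. Adding inactive bounds on the power does not affect this argument.

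The nonsingularity asserted in \cite[Proposition~1]{BRP} therefore fails. Its proof uses $\rank(BA^{-1}B^\top)=\rank B$, which need not hold when $A$ is merely nonsingular.
\end{remark}

The second example is a single reservoir with $T=1$, inflow $1$, bounds $0\le Q\le2$ and $0\le V\le4$, initial and final storage $2$, and $E=1+\delta V$.

\begin{proposition}
Let $p=1+W$, and let $x^0$ be optimal for the fixed-head model of this reservoir. Then
\[
\liminf_{\delta\to0}\ \liminf_{\Delta t\to0}\ \delta^{-2}\,\mathbb E\big[J^*-J(x^0)\big]>0 .
\]
\end{proposition}

\begin{proof}
Almost surely, Brownian local time is jointly continuous, and positive at every level in the interior of the range \cite[Chapter~6]{MP}. Fix such a path. In this proof, constants may depend on it.

Let $\ell$ be the median of $p$ over $[0,1]$. As $\Delta t\to0$, the releases of $x^0$ converge in $L^1$ to $\widehat Q=2\cdot\mathbf 1\{p>\ell\}$. Every continuous-time schedule is the limit of its step averages, which are feasible. By Fatou's lemma, it suffices to improve on $\widehat Q$ by $c\delta^2$ in continuous time when $\ell>0$, an event of positive probability.

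Choose times $t'<t''$ such that the local time at level $\ell$ increases on both $[0,t']$ and $[t'',1]$. For small $r$, the sets
\[
\{t\le t':\ell<p<\ell+r\}\qquad\text{and}\qquad\{t\ge t'':\ell-r<p<\ell\}
\]
have measure at least $cr$. Move a release volume $m=cr$ from the first set to the second. The fixed-head revenue falls by at most $2rm$.

The gradient of $\int pQV$ at $\widehat Q$ is $\Gamma(t)=p(t)V(t)-\int_t^1p\widehat Q$. For $t_-$ in the first set and $t_+$ in the second, the mass balance gives
\[
\Gamma(t_+)-\Gamma(t_-)=\ell(t_+-t_-)+\int_{t_-}^{t_+}(p-\ell)\widehat Q+O(r)\ge\ell(t''-t')-O(r).
\]
The second-order term is $O(m^2)$. The total gain is thus at least
\[
m\big(\delta\ell(t''-t')-2r-O(\delta r)\big).
\]
Taking $r=\delta\ell(t''-t')/4$ completes the proof.
\end{proof}

\section{Conclusions}

We studied revenue maximization for river networks without controlled spill, with flow-independent efficiencies and uniformly slack bounds. For diffusive prices and small head variation $\delta$, all stationary points are nearly the same schedule. As the time step tends to zero, their expected loss per unit time is smaller than every power of $\delta$, uniformly in the horizon. A logarithmic number of network flow problems attains this accuracy. Continuation may bifurcate, but in this regime it is still consistent and nearly globally optimal.

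Three questions remain open: the correct exponent between $1/7$ and $2$, the dependence of the constants on the number of reservoirs, and the effect of controlled spill. Spill earns no revenue, so price fluctuations do not directly break ties in its timing.

\end{document}
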